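\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\err}{\mathfrak E}
\newcommand{\angles}[1]{\langle#1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{SALSA Count Sketch: A Proof by One Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SALSA saves memory in a sketch by using short counters and merging those that
overflow. Its main theorem says that each row of SALSA Count Sketch is
unbiased and has no more variance than the underlying Count Sketch. The
published proof treats two levels of merging by expanding moments conditioned
on the overflow events.

This note proves the theorem for any number of levels from one observation:
negating all signs outside the queried counter does not change which counters
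merge. Both claims follow in three lines of calculation. We also show that the
sign-symmetry on which both proofs rely cannot simply be dropped.
\end{abstract}

\section{Introduction}
The Count Sketch (CS)~\cite{CS} estimates frequencies in a stream by adding
each element, with a random sign, to shared counters. It is easy to analyze
because the set of elements that share a counter does not depend on the signs.

SALSA, due to Ben Basat, Einziger, Mitzenmacher, and Vargaftik~\cite{SALSA},
loses this independence. The signs determine the overflows, and the overflows
determine which elements share a counter. The central guarantee
of~\cite{SALSA}, its Theorem~V.6, is that this feedback causes no bias and no
increase in variance. (Theorems V.1--V.3 there are deterministic comparisons
for other sketches, which we do not revisit.)

\textbf{Our Contributions:}
We give a shorter, self-contained proof of this guarantee. It pairs each
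choice of signs with a mirror image in which SALSA returns the same estimate
and all the noise that SALSA avoided is negated. It needs no overflow events
and no decomposition by level. It covers arbitrary Turnstile streams and any
number of merges, and the maximal counter size may be either a fixed bound or
the random size actually reached.

The whole proof consists of Lemma~\ref{lem:reflect} and
Theorem~\ref{thm:main}. Section~\ref{sec:signs}, on which the proof does not
depend, examines the assumption on the signs.

\section{Related Work}
The closest work is the original analysis~\cite[Lemmas V.4 and V.5]{SALSA}.
For counters that merge at most twice, it writes the estimate as a base term
plus two terms multiplied by overflow indicators. It then expands the first
two moments and cancels five conditional expectations, using a conditional
symmetry stated in a footnote. The extension to more levels is asserted there
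but not carried out. The insight that overflow must be blind to sign, which
SALSA achieves with sign-magnitude counters, belongs to~\cite{SALSA} and is
essential here too.

We know of no other proof of the theorem. Among later designs,
Sublime~\cite{Sublime} has its own unbiased variant of CS, but it lengthens
overflowing counters instead of merging them.

Sign symmetry is a familiar tool for CS with fixed counters. Minton and
Price~\cite{MP} use it to obtain concentration, and Bul\'anek et
al.~\cite{BKMNS} use a sign flip in bounding the correlation of two errors.
Negating everything beyond a data-dependent boundary is the classical
reflection principle for random walks~\cite[Ch.~III]{Feller}, which also
underlies L\'evy's maximal inequality. Our step is to take the queried counter
as that boundary.

\section{Preliminaries}
A stream is a fixed finite sequence of updates $\angles{y,v}$, with $y$ in a
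finite universe $U$ and $v\in\mathbb Z$. The frequency $f_y$ is the sum of the
values in $y$'s updates. A sketch has $d$ independent rows, and row $i$ has
hash functions $h_i:U\to[w]\triangleq\{0,\ldots,w-1\}$ and
$g_i:U\to\{\pm1\}$. A \emph{block of level $k$} is a set of indices
$\{j2^k,\ldots,(j+1)2^k-1\}$.

\textbf{SALSA CS:}
The counters of a row occupy blocks that partition $[w]$, and we call this
partition the \emph{layout}. A counter of level $k$ has $s\cdot2^k$ bits.
Initially, all counters have level $0$ and value $0$. The update
$\angles{y,v}$ adds $v\,g_i(y)$ to the counter containing $h_i(y)$. While that
counter, of level $k$ say, has absolute value above $2^{s2^k-1}-1$, all
counters in the enclosing block of level $k+1$ are replaced by one counter
holding their sum (\emph{sum-merge}). Counters never split. As
in~\cite{SALSA}, we assume that the counting range is not exhausted, i.e., a
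required merge is always available.

By construction, a counter that occupies a block $I$ holds
\begin{equation}\label{eq:value}
\sum_{y:\,h_i(y)\in I} f_y\,g_i(y).
\end{equation}
We write $C_{SALSA}[i,j]$ for the final value of the counter containing
index $j$.

\textbf{The Underlying CS:}
Let $s\cdot2^\ell$ be the maximal size of a SALSA counter. Here $\ell$ may be
the largest level present in the sketch at query time, or any fixed upper
bound on it. The underlying CS uses the signs $g_i$ and the hashes
$\widetilde h_i(y)\triangleq\lfloor h_i(y)/2^\ell\rfloor$. Its counter
$C_{CS}[i,\widetilde h_i(x)]$ therefore equals~\eqref{eq:value} with $I$ the
level-$\ell$ block containing $h_i(x)$.

\textbf{The Signs:}
The distribution of $h_i$ is arbitrary. Given $h_i$, the signs satisfy:
\begin{itemize}
\item[(P)] \emph{Pairwise independence.} The signs $g_i(y)$ are uniform and
pairwise independent.
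\item[(S)] \emph{Sign-symmetry.} Negating the signs of all elements hashed to
any fixed set of indices leaves the distribution of $g_i$ unchanged.
\end{itemize}
Fully random signs have both properties. In~\cite{SALSA}, (P) is part of the
definition of CS, while sign-symmetry is invoked in the proofs and in
footnote~1; (S) is our precise form of it. Under (P) alone the theorem is
false (Section~\ref{sec:signs}).

\section{Techniques}
Fix a row and its hash $h$. For a sign function $g$ and a set
$A\subseteq[w]$, define the \emph{reflection} of $g$ outside $A$ by
\[
g^A(y)\triangleq
\begin{cases}
\phantom{-}g(y)&\text{if }h(y)\in A,\\
-g(y)&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:reflect}
If $A$ is a block of the final layout produced by $g$, then $g^A$ produces the
same final layout.
\end{lemma}
\begin{proof}
Counters never split, so every counter formed during the run with $g$ lies
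wholly inside or wholly outside $A$. We claim that after each addition or
merge, the run with $g^A$ has the same counters, with the same values inside
$A$ and negated values outside. This holds initially, and additions preserve
it by the definition of $g^A$. As the absolute values agree, the two runs make
the same merge decisions. A merge sums counters that are all inside or all
outside $A$, so it preserves the claim too.
\end{proof}

\section{Analyzing SALSA Count Sketch}
\begin{theorem}[{\cite[Theorem V.6]{SALSA}}]\label{thm:main}
For every $x\in U$ and every row $i$, sum-merge SALSA CS satisfies
\[
\E\big[C_{SALSA}[i,h_i(x)]\cdot g_i(x)\big]=f_x
\]
and
\begin{multline*}
\Var\big[C_{SALSA}[i,h_i(x)]\cdot g_i(x)-f_x\big]\\
\le\Var\big[C_{CS}[i,\widetilde h_i(x)]\cdot g_i(x)-f_x\big].
\end{multline*}
\end{theorem}
\begin{proof}
Condition on $h=h_i$ and on the other rows, so that only $g=g_i$ is random.
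For $I\subseteq[w]$, let
\[
\err_I\triangleq\sum_{y\ne x:\,h(y)\in I}f_y\,g(x)g(y).
\]
By (P), $\E[\err_{[w]}]=0$. Let $A$ be the block of the final layout that
contains $h(x)$, and let $B\supseteq A$ be the level-$\ell$ block that
contains $h(x)$. By~\eqref{eq:value}, the error of SALSA is $\err_A$ and the
error of the underlying CS is $\err_B$.

Consider the map $g\mapsto g^{A}$, where $A=A(g)$. By
Lemma~\ref{lem:reflect}, it preserves the layout, and hence $A$, $\ell$, and
$B$. In particular, it is its own inverse. By (S), the sign functions that it
swaps are equally likely. Thus, any random variable that it negates has mean
zero.

Since $h(x)\in A$, the map keeps $g(x)$. It therefore keeps $\err_A$ and
negates $\err_{[w]\setminus A}$, $\err_{B\setminus A}$, and the product
$\err_A\err_{B\setminus A}$. Hence,
\begin{align*}
\E[\err_A]&=\E[\err_{[w]}]-\E[\err_{[w]\setminus A}]=0,\\
\E[\err_B]&=\E[\err_A]+\E[\err_{B\setminus A}]=0,\\
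\E[\err_B^2]&=\E[\err_A^2]+\E[\err_{B\setminus A}^2]\ge\E[\err_A^2].
\end{align*}
Averaging these three relations over $h$ and the other rows gives both claims.
\end{proof}

\section{Evaluating the Sign Assumption}\label{sec:signs}
\textbf{Is Pairwise Independence Enough?}
No: without (S), each claim of the theorem can fail. Take $d=1$, $w=2$, $s=8$,
and the fixed bound $\ell=1$, with $h$ fully random and independent of $g$.
For $j=1,2,3$ in turn, the stream contains
\[
\angles{a_j,100},\ \angles{b_j,100},\ \angles{a_j,-100},\ \angles{b_j,-100},
\]
and it ends with $\angles{x,1},\angles{y,1},\angles{z,1}$. Give
$x,y,z,a_1,a_2,a_3$ independent uniform signs, and set
$g(b_j)=\tau\,g(a_j)$, where $\tau$ is chosen below. The nine signs will be
distinct nonempty products of independent uniform signs, so (P) holds.

The two counters merge exactly when $\tau=1$ and $h(a_j)=h(b_j)$ for some $j$.
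This event $M$ has probability $7/16$. SALSA's error $\err_A$ equals
$\err_B=g(x)(g(y)+g(z))$ on $M$, and equals $Z\triangleq\err_{\{h(x)\}}$
otherwise. We have $\E[Z]=0$, $\E[Z^2]=1$, and $\Var[\err_B]=2$. For $Z$ and
$\err_B$, conditioning on $M$ is the same as conditioning on $\tau=1$.
\begin{itemize}
\item Let $\tau=g(x)g(y)$. Given $M$, the means of $\err_B$ and $Z$ are $1$
and $1/2$. The estimate is thus biased:
\[
\E[\err_A]=\tfrac7{16}\left(1-\tfrac12\right)=\tfrac7{32}.
\]
\item Let $\tau=g(y)g(z)$. Given $M$, both means are $0$, and the second
moments are $4$ and $3/2$. Thus,
\[
\Var[\err_A]=1+\tfrac7{16}\left(4-\tfrac32\right)=\tfrac{67}{32}
>\Var[\err_B].
\]
\end{itemize}
These hash families are contrived, and the examples do not bear on the
experiments in~\cite{SALSA}.

\textbf{Are Fully Random Signs Needed?}
They are not. Suppose that $\ell$ is a fixed bound and that $g_0$ satisfies
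only (P). Draw fresh independent uniform signs $r_0,\ldots,r_{2^\ell-1}$ and
use
\[
g(y)\triangleq g_0(y)\cdot r_{h(y)\bmod 2^\ell}.
\]
Given $h$, the block $B$ is fixed and no merge crosses its boundary. We may
therefore discard the elements hashed outside $B$ without changing either
estimate of $f_x$. On the remaining elements, $g$ satisfies (P), and it
satisfies (S) because each index of $B$ has its own $r_j$.
Theorem~\ref{thm:main} thus applies. For counters that grow from $8$ to $32$
bits, the cost is four extra random bits per row.

\section{Conclusions}
One reflection yields both the unbiasedness and the variance bound of SALSA
CS, however many times the counters merge. It also shows that $\err_B$ has the
same distribution as $\err_A-\err_{B\setminus A}$. Since $\err_A$ is the
average of these two variables, $\E[\varphi(\err_A)]\le\E[\varphi(\err_B)]$
for every convex $\varphi$. Each row of SALSA CS is therefore at least as
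accurate as the underlying row under every convex loss.

\end{document}
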